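\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Measure Concentration of Random Maximum A-Posteriori Perturbations from Max-Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturb-max inference adds low-dimensional Gumbel noise to a potential function and averages the resulting maximum values. Hazan, Orabona, Sarwate, Maji and Jaakkola proved that these averages concentrate exponentially, by way of Poincar\'e and modified log-Sobolev inequalities. This paper gives a short proof that uses no functional inequality. When all blocks of noise but one are fixed, the maximum is exactly a shifted Gumbel variable. Jensen's inequality then shows that, with $k$ blocks, the centered maximum is dominated in the convex order by a sum of $k$ independent Gumbel variables. The comparison is sharp and improves the earlier deviation bounds. It also proves the variance bound $k\pi^2/6$, which Balog et al.\ had observed empirically. Short proofs are included for the accompanying results on sampling, entropy, log-concave distributions and general Lipschitz functions.
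\end{abstract}

\section{Introduction}
\label{sec:intro}

Probabilistic models for images, sentences and molecules give a score $\theta(\x)$ to each of exponentially many structures $\x=(x_1,\ldots,x_n)$. For many such models a combinatorial solver finds the maximum a-posteriori (MAP) structure quickly, although sampling from the associated Gibbs distribution is hard. Perturb-max methods exploit this gap by running the solver on randomly perturbed scores~\cite{PY11,TAZ12,HJ12}. When the perturbation is a sum of $k$ low-dimensional blocks of Gumbel noise, the expectation of the optimal value $F$ bounds the log-partition function~\cite{HJ12}. Such expectations also lead to an exact sampler~\cite{HMJ13} and to an entropy bound~\cite{MHJ14}.

In practice $\E[F]$ is replaced by the average of $M$ independent values $F_1,\ldots,F_M$. The main technical result of Hazan, Orabona, Sarwate, Maji and Jaakkola~\cite[Section IV-E]{HOSMJ} justifies this replacement. With $L=\frac1M\log\frac2\delta$, it states that with probability at least $1-\delta$,
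\begin{align}
\left|\frac1M\sum_{i=1}^M F_i-\E[F]\right|\le \sqrt{k}\,B(L),
\qquad
B(L)=\min\left\{2\left(1+\sqrt{L/2}\right)^2,\ \max\left(4L,\sqrt{32L}\right)\right\}.
\label{eq:target}
\end{align}
Their proof treats $F$ as a general Lipschitz function. It begins with a weighted Poincar\'e inequality in the style of Brascamp and Lieb~\cite{BrL76} and tensorizes it. The first term of $B$ then requires an estimate of an infinite product. The second requires a modified log-Sobolev inequality, based on a proposition of Bobkov and Ledoux~\cite{BL97}, followed by the Herbst argument. The earlier bound $\max(20L,\sqrt{20kL})$ of Orabona et al.~\cite{OHSJ14} also passes through Poincar\'e and modified log-Sobolev inequalities. We know of no simpler published proof.

In this work we derive \eqref{eq:target} from max-stability, with its right side reduced to $\pi\sqrt{kL/3}+L$. The method is the classical martingale decomposition behind the Efron--Stein and bounded differences inequalities~\cite{McD89,BLM13}. Kontorovich~\cite{Kon14} and Maurer and Pontil~\cite{MP21} extended the latter inequality to functions whose fluctuation in each single argument is unbounded but has light tails. Our observation is that, if a whole block of noise is taken as one argument, this fluctuation need not be estimated for $F$: its law is exactly Gumbel. Max-stability has been applied block by block before, to bound the partition function~\cite{HJ12,BTGW17}. To our knowledge its use for the concentration of $F$ is new. In particular, it proves the inequality $\Var(F)\le k\pi^2/6$, which Balog et al.~\cite[Section 3.1]{BTGW17} report as an empirical finding for unary perturbations.

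Section~\ref{sec:inference} fixes the setting and proves max-stability. Section~\ref{sec:low} recalls how $\E[F]$ is used for sampling and for entropy bounds. Section~\ref{sec:main} contains the whole proof of \eqref{eq:target} and depends only on Section~\ref{sec:inference}. The route taken in~\cite{HOSMJ} also yields results for general log-concave distributions and general Lipschitz functions. So that this generality is not lost, Sections~\ref{sec:poincare} and~\ref{sec:lip} prove those results too, with constants at least as good. There we use known devices, credited where they occur, and the log-Sobolev inequality again turns out to be unnecessary. Section~\ref{sec:R} shows that one further application of \eqref{eq:target} asserted in~\cite{HOSMJ} needs a correction.

\section{Inference and Gumbel perturbations}
\label{sec:inference}

\subsection{Perturb-max models}

Let $\cX=\cX_1\times\cdots\times\cX_n$ be finite, and let $\theta:\cX\to\R\cup\{-\infty\}$ be finite somewhere. The Gibbs distribution is $e^{\theta(\x)}/Z$, where $Z=\sum_{\x}e^{\theta(\x)}$. Throughout, a \emph{Gumbel variable} has distribution function $G(t)=\exp(-e^{-(t+c)})$, where $c$ is Euler's constant. Its mean is $0$ and its variance is $\pi^2/6$.

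Fix sets $\alpha_1,\ldots,\alpha_k$, possibly overlapping, whose union is $\{1,\ldots,n\}$, and write $\x_\alpha=(x_i)_{i\in\alpha}$. The \emph{block} $\gamma_j$ consists of one Gumbel variable $\gamma_j(y)$ for each value $y$ of $\x_{\alpha_j}$. All these variables are independent. The perturb-max value is
\begin{align}
F=\max_{\x\in\cX}\left\{\theta(\x)+\sum_{j=1}^k\gamma_j(\x_{\alpha_j})\right\},
\label{eq:F}
\end{align}
and $\x^\gamma$ denotes the almost surely unique maximizer. The variable $F$ is integrable, since $|F-\max\theta|\le\sum_{j,y}|\gamma_j(y)|$. Unary perturbations are the case $k=n$ and $\alpha_j=\{j\}$.

\subsection{Extreme value statistics}

We need two classical facts about the Gumbel distribution.

\begin{lemma}[Max-stability~\cite{Gum54}]
\label{lem:max}
Let $u$ be a function from a finite set to $\R\cup\{-\infty\}$ that is finite somewhere, and let the $\gamma(y)$ be independent Gumbel variables. Then $\max_y\{u(y)+\gamma(y)\}-\log\sum_y e^{u(y)}$ is a Gumbel variable.
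\end{lemma}
\begin{IEEEproof}
The maximum has distribution function $\prod_y G(t-u(y))=G\big(t-\log\sum_y e^{u(y)}\big)$.
\end{IEEEproof}

The second fact is the moment generating function. If $\xi$ is Gumbel then $e^{-(\xi+c)}$ is standard exponential, so $\E[e^{\lambda\xi}]=e^{-c\lambda}\Gamma(1-\lambda)$ for $\lambda<1$. For $|\lambda|<1$, Weierstrass's formula for $\Gamma$ and the series of the logarithm give
\begin{align}
\log\E[e^{\lambda\xi}]
=\sum_{i\ge1}\left(-\log\left(1-\frac\lambda i\right)-\frac\lambda i\right)
\le\sum_{i\ge1}\frac{\lambda^2}{2i^2(1-|\lambda|)}
=\frac{\pi^2}{6}\cdot\frac{\lambda^2}{2(1-|\lambda|)}.
\label{eq:gumbelmgf}
\end{align}

\section{Low-dimensional perturbations}
\label{sec:low}

The next two theorems are the reason for estimating expected perturb-max values. Their proofs are condensed from~\cite{HOSMJ,BTGW17} and are not new.

\subsection{Exact sampling}

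For $0\le j\le k$ and a tuple $y_1^j=(y_1,\ldots,y_j)$, let
\begin{align*}
U_j(y_1^j)=\max\left\{\theta(\x)+\sum_{i>j}\gamma_i(\x_{\alpha_i})\ :\ \x_{\alpha_1}=y_1,\ldots,\x_{\alpha_j}=y_j\right\},
\qquad \phi_j(y_1^j)=\E[U_j(y_1^j)],
\end{align*}
where $\max\emptyset=-\infty$. In step $j=1,\ldots,k$, the sampler selects $y_j$ with probability $\exp(\phi_j(y_1^j)-\phi_{j-1}(y_1^{j-1}))$ and rejects with the remaining probability. A run without rejection outputs the unique $\x$ with $\x_{\alpha_j}=y_j$ for all $j$. For unary perturbations this is Algorithm~1 of~\cite{HOSMJ}.

\begin{theorem}[{Unbiased sampling~\cite[Theorem 3]{HOSMJ}}]
\label{thm:sample}
The sampler is well defined. A run accepts with probability $Z/e^{\E[F]}$, and an accepted output has the Gibbs distribution. In particular, $\log Z\le\E[F]$.
\end{theorem}
\begin{IEEEproof}
Fix $y_1^{j-1}$ with $\phi_{j-1}(y_1^{j-1})>-\infty$. Since $U_j$ is independent of $\gamma_j$, Lemma~\ref{lem:max} and Jensen's inequality give
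\begin{align*}
\log\sum_{y_j}e^{\phi_j(y_1^j)}
=\E\max_{y_j}\{\phi_j(y_1^j)+\gamma_j(y_j)\}
\le\E\max_{y_j}\{U_j(y_1^j)+\gamma_j(y_j)\}
=\phi_{j-1}(y_1^{j-1}).
\end{align*}
Thus the selection probabilities in each step sum to at most one. Along the path to $\x$ their product telescopes to $e^{\theta(\x)-\E[F]}$. Summing over $\x$ finishes the proof.
\end{IEEEproof}

\subsection{Entropy bounds}

Let $R=\sum_j\gamma_j(\x^\gamma_{\alpha_j})=F-\theta(\x^\gamma)$ be the perturbation at the maximizer.

\begin{theorem}[{Entropy bound~\cite[Theorem 4]{HOSMJ}}]
\label{thm:entropy}
The law $p$ of $\x^\gamma$ has entropy $H(p)\le\E[R]$.
\end{theorem}
\begin{IEEEproof}
By the concavity of the logarithm and Theorem~\ref{thm:sample},
\begin{align*}
H(p)+\E[\theta(\x^\gamma)]=\E\left[\log\frac{e^{\theta(\x^\gamma)}}{p(\x^\gamma)}\right]\le\log Z\le\E[F].
\end{align*}
Now subtract $\E[\theta(\x^\gamma)]$.
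\end{IEEEproof}

\section{Measure concentration}
\label{sec:mc}

\subsection{A sharp bound for MAP perturbations}
\label{sec:main}

Suppose that the sets $\alpha_j$ are disjoint and $\theta(\x)=\sum_j\theta_j(\x_{\alpha_j})$. Then the maximization in \eqref{eq:F} separates, and $F-\E[F]$ is a sum of $k$ independent Gumbel variables. Our main theorem says that no other model fluctuates more.

\begin{theorem}[Comparison with independent Gumbel variables]
\label{thm:main}
Let $\omega_1,\ldots,\omega_k$ be independent Gumbel variables. For every potential function $\theta$ and every convex $\Phi:\R\to[0,\infty)$,
\begin{align*}
\E\,\Phi(F-\E[F])\le\E\,\Phi(\omega_1+\cdots+\omega_k).
\end{align*}
In particular, $\Var(F)\le k\pi^2/6$, and $\E[e^{\lambda(F-\E[F])}]\le\big(e^{-c\lambda}\Gamma(1-\lambda)\big)^k$ for all $\lambda<1$.
\end{theorem}
\begin{IEEEproof}
Let $\xi_j=F-\E_{\gamma_j}[F]$, where $\E_{\gamma_j}$ averages over block $j$ only. Grouping the assignments by the value of $\x_{\alpha_j}$ gives
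\begin{align*}
F=\max_y\{u(y)+\gamma_j(y)\},
\qquad
u(y)=\max_{\x:\,\x_{\alpha_j}=y}\left\{\theta(\x)+\sum_{i\ne j}\gamma_i(\x_{\alpha_i})\right\},
\end{align*}
and $u$ does not involve $\gamma_j$. By Lemma~\ref{lem:max}, the conditional law of $\xi_j$ given the other blocks is always the Gumbel law. Hence $\xi_j$ is a Gumbel variable independent of $(\gamma_i)_{i\ne j}$.

Let $V_j=\E[F\mid\gamma_1,\ldots,\gamma_j]$, so that $V_0=\E[F]$ and $V_k=F$. Because the blocks are independent, Fubini's theorem gives
\begin{align}
V_j=V_{j-1}+\E[\xi_j\mid\gamma_1,\ldots,\gamma_j].
\label{eq:doob}
\end{align}
Take the $\omega_i$ independent of all blocks, and put $T_j=\omega_{j+1}+\cdots+\omega_k-\E[F]$. Jensen's inequality, applied conditionally on $\gamma_1,\ldots,\gamma_j$ and $T_j$, yields
\begin{align*}
\E\,\Phi(V_j+T_j)\le\E\,\Phi(V_{j-1}+\xi_j+T_j)=\E\,\Phi(V_{j-1}+T_{j-1}).
\end{align*}
The equality holds because $V_{j-1}$, $\xi_j$ and $T_j$ are independent and $\xi_j$ has the law of $\omega_j$. Chaining these inequalities from $j=k$ down to $j=1$ proves the comparison. The special cases are $\Phi(t)=t^2$ and $\Phi(t)=e^{\lambda t}$.
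\end{IEEEproof}

The passage to sample averages is the usual Chernoff bound~\cite[Section 2.4]{BLM13}.

\begin{lemma}
\label{lem:chernoff}
Let $v,b,L>0$, and suppose that $\log\E[e^{\lambda Y}]\le\frac{v\lambda^2}{2(1-b\lambda)}$ for $0<\lambda<1/b$. Then the average of $M$ independent copies of $Y$ exceeds $r=\sqrt{2vL}+bL$ with probability at most $e^{-ML}$.
\end{lemma}
\begin{IEEEproof}
Define $\lambda$ by $1/\lambda=b+\sqrt{v/(2L)}$. Then $\lambda r=L+\frac{v\lambda^2}{2(1-b\lambda)}$, so Markov's inequality bounds the probability by $\big(e^{-\lambda r}\E[e^{\lambda Y}]\big)^M\le e^{-ML}$.
\end{IEEEproof}

\begin{corollary}[Measure concentration of perturb-max values]
\label{cor:main}
Let $F_1,\ldots,F_M$ be independent copies of $F$, let $0<\delta<1$, and put $L=\frac1M\log\frac2\delta$. With probability at least $1-\delta$,
\begin{align*}
\left|\frac1M\sum_{i=1}^M F_i-\E[F]\right|\le\pi\sqrt{\frac{kL}{3}}+L\le\sqrt k\,B(L).
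\end{align*}
\end{corollary}
\begin{IEEEproof}
By Theorem~\ref{thm:main} and \eqref{eq:gumbelmgf}, Lemma~\ref{lem:chernoff} applies to both $F-\E[F]$ and $\E[F]-F$, with $v=k\pi^2/6$ and $b=1$. This gives the first inequality. The second follows from $\pi^2/3<8$ and
\begin{align}
\sqrt{8L}+L\le B(L).
\label{eq:B}
\end{align}
To check \eqref{eq:B}, note that the first term of $B(L)$ equals $2+\sqrt{8L}+L$, and that $\sqrt{8L}$ and $L$ are each at most half of the second term.
\end{IEEEproof}

This completes the proof of \eqref{eq:target}. Each finite $U_j(y_1^j)$ with $j<k$ is itself a perturb-max value with $k-j$ blocks, so the corollary covers all the expectations used by the sampler.

\subsection{A Poincar\'e inequality for log-concave distributions}
\label{sec:poincare}

We turn to the general inequalities of~\cite{HOSMJ}. The weighted Poincar\'e inequality follows from one application of Cauchy--Schwarz, with no boundary terms to control and no nondegeneracy assumption at the mode. Using Cauchy--Schwarz against a test function is the standard approach to Hardy-type inequalities~\cite{Muc72,Chen99}. The test function $Q'e^{\eta Q}$ appears in Bonnefont, Joulin and Ma~\cite[Eq.~(1.4)]{BJM14}, who work with intertwinings of diffusion operators.

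\begin{theorem}[{Weighted Poincar\'e inequality~\cite[Theorem 5]{HOSMJ}}]
\label{thm:poincare}
Let $\mu$ be a probability measure on $\R$ with density $e^{-Q}$, where $Q$ is convex, is minimal at $t_0$, and is twice continuously differentiable away from $t_0$. Let $\eta<1$ be such that $w=Q''+\eta(Q')^2\ge0$ away from $t_0$. Then every locally absolutely continuous $f\in L^2(\mu)$ satisfies
\begin{align*}
\Var_\mu(f)\le\frac1{1-\eta}\int_\R\frac{(f')^2}{w}\,d\mu,
\end{align*}
with the convention $0/0=0$.
\end{theorem}
\begin{IEEEproof}
We may assume that the right side is finite, so $f'=0$ almost everywhere on $\{w=0\}$. On $(t_0,\infty)$ put $h=Q'e^{\eta Q}\ge0$. Then $h'=we^{\eta Q}\ge0$ and, since $Q(t)\to\infty$,
\begin{align*}
\int_s^\infty h\,d\mu=\int_s^\infty Q'(t)e^{-(1-\eta)Q(t)}\,dt=\frac{e^{-(1-\eta)Q(s)}}{1-\eta}.
\end{align*}
For $t>t_0$ we have $\int_{t_0}^t h'\le h(t)$, so Cauchy--Schwarz gives $(f(t)-f(t_0))^2\le h(t)\int_{t_0}^t (f')^2/h'$. Integrating and exchanging the two nonnegative integrals,
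\begin{align*}
\int_{t_0}^\infty(f-f(t_0))^2\,d\mu
\le\int_{t_0}^\infty\frac{f'(s)^2}{h'(s)}\cdot\frac{e^{-(1-\eta)Q(s)}}{1-\eta}\,ds
=\frac1{1-\eta}\int_{t_0}^\infty\frac{(f')^2}{w}\,d\mu.
\end{align*}
Reflection gives the same bound on $(-\infty,t_0)$. Add the two, and use $\Var_\mu(f)\le\int(f-f(t_0))^2d\mu$.
\end{IEEEproof}

Two hypotheses are written here in the form that the proof in~\cite{HOSMJ} uses, which differs from the printed form. The printed statement asks only that $f$ be continuous and almost everywhere differentiable. This admits the Cantor function, for which the inequality fails. It also gives the lower endpoint for $\eta$ as the minimum of $-Q''/(Q')^2$, where the supremum, that is $w\ge0$, is needed. For example, the standard Gaussian with $\eta=-1$ and $f'=\mathbf 1_{[2,3]}$ would make the right side negative. The endpoint $\eta=1$ gives no finite bound.

\subsection{Bounds for Lipschitz functions of Gumbel variables}
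\label{sec:lip}

In this subsection $f:\R^m\to\R$ is evaluated at $m$ independent Gumbel variables.

\begin{corollary}[{Poincar\'e inequality for Gumbel variables~\cite[Corollary 8]{HOSMJ}}]
\label{cor:poincare}
If $f$ is square integrable and locally absolutely continuous in each coordinate, then $\Var(f)\le4\,\E\|\nabla f\|^2$.
\end{corollary}
\begin{IEEEproof}
With $z=e^{-(t+c)}$, the Gumbel density has $Q'=1-z$ and $Q''=z$. For $\eta=1/2$ we get $w=(1+z^2)/2\ge1/2$, so Theorem~\ref{thm:poincare} settles $m=1$. Identity \eqref{eq:doob} holds for any integrable function of independent arguments. Apply it to $f$, with one coordinate per block. The increments $V_j-V_{j-1}$ are orthogonal, so Jensen's inequality gives $\Var(f)\le\sum_j\E(f-\E_{\gamma_j}f)^2\le4\sum_j\E(\partial_jf)^2$.
\end{IEEEproof}

Next we use the halving argument of Aida and Stroock~\cite{AS94}, in the closed form found in~\cite[Section 3.6]{BLM13}. The point is that this single estimate implies both moment generating function bounds of~\cite{HOSMJ}, including the one obtained there from the modified log-Sobolev inequality.

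\begin{corollary}[{Lipschitz functions~\cite[Corollaries 9--12]{HOSMJ}}]
\label{cor:lip}
Let $f$ be $a$-Lipschitz for the Euclidean norm, with $a>0$. For $0\le s<1$, the function $\psi(s)=\log\E[e^{s(f-\E[f])/a}]$ satisfies
\begin{align}
\psi(s)&\le-2\log(1-s^2), \label{eq:psi0}\\
\psi(s)&\le\log\frac{1+s}{1-s}, \label{eq:psi1}\\
\psi(s)&\le\frac{2s^2}{1-s}\le 2s^2\,\frac{5-s}{1-s}+8s\log(1-s). \label{eq:psi2}
\end{align}
Moreover, let $f_1,\ldots,f_M$ be independent copies of $f$, let $0<\delta<1$, and put $L=\frac1M\log\frac1\delta$. With probability at least $1-\delta$,
\begin{align*}
\frac1M\sum_{i=1}^M f_i-\E[f]\le a\left(\sqrt{8L}+L\right)\le a\,B(L).
\end{align*}
\end{corollary}
\begin{IEEEproof}
For \eqref{eq:psi0} we may assume that $f$ is bounded, by truncation and Fatou's lemma, and then that $a=1$ and $\E[f]=0$. Write $\ell(s)=-\log(1-s^2)$, and note from its power series that $\ell(s/2)\le\ell(s)/4$. Corollary~\ref{cor:poincare} applied to $e^{sf/2}$ gives $e^{\psi(s)}-e^{2\psi(s/2)}\le s^2e^{\psi(s)}$, that is,
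\begin{align}
\psi(s)\le\ell(s)+2\psi(s/2).
\label{eq:halve}
\end{align}
Iterating, $\psi(s)\le\ell(s)\sum_{i=0}^{N-1}2^{-i}+2^N\psi(s/2^N)$. The last term tends to $s\psi'(0)=0$, which proves \eqref{eq:psi0}.

Since $(1-s^2/4)^2\ge1-s/2\ge1/(1+s)$, \eqref{eq:psi0} gives $\psi(s/2)\le\log(1+s)$. Substituting this in \eqref{eq:halve} proves \eqref{eq:psi1}, first for bounded $f$ and then in general as before. For \eqref{eq:psi2},
\begin{align*}
2\ell(s)\le\frac{2s^2}{1-s}=2s\int_0^s\frac{dt}{(1-t)^2}
\le2s\int_0^s\left(\frac{1+t}{1-t}\right)^2dt
=2s^2\,\frac{5-s}{1-s}+8s\log(1-s).
\end{align*}
Finally, by \eqref{eq:psi2} we may apply Lemma~\ref{lem:chernoff} with $v=4a^2$ and $b=a$, and then use \eqref{eq:B}.
\end{IEEEproof}

\subsection{The maximizing perturbation}
\label{sec:R}

Section IV-E of~\cite{HOSMJ} also asserts \eqref{eq:target} with $F$ replaced by the entropy estimator $R$, because the two have the same gradient almost everywhere. However, $R$ can jump when the maximizer changes, and the assertion is false.

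Take $n=k=1$ and $\cX=\{0,\ldots,N\}$, with $\theta(0)=0$ and $\theta(x)=-\log N$ for $x\ge1$. By Lemma~\ref{lem:max}, $\xi=\gamma_1(0)$ and $\xi'=\max_{x\ge1}\gamma_1(x)-\log N$ are independent Gumbel variables, and
\begin{align*}
R-\E[R]=\max(\xi,\xi')-\log2+\left(\mathbf 1\{\xi'>\xi\}-\tfrac12\right)\log N.
\end{align*}
For every fixed $r$, it follows that $\prob(R-\E[R]>r)\to1/2$ as $N\to\infty$. Hence, already for $M=1$ and $\delta=1/4$, no bound that depends only on $k$, $M$ and $\delta$ can hold.

Exponential decay in $M$ does survive. Suppose that the finite values of $\theta$ lie in an interval of length $D$, and put $L=\frac1M\log\frac2\delta$. By Hoeffding's inequality~\cite{Hoe63}, the average of $M$ copies of $\theta(\x^\gamma)$ is within $D\sqrt{L/2}$ of its mean with probability at least $1-\delta$. Since $R=F-\theta(\x^\gamma)$, Corollary~\ref{cor:main} places the average of $M$ copies of $R$ within $\pi\sqrt{kL/3}+L+D\sqrt{L/2}$ of $\E[R]$ with probability at least $1-2\delta$.

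\section{Conclusions}

Max-stability, which connects perturb-max values to the Gibbs distribution, also accounts for their concentration. Each block of noise contributes at most one Gumbel variable's worth of fluctuation, whatever the couplings, the alphabet sizes and the overlaps between blocks. Independent models attain this bound, so any improvement of Theorem~\ref{thm:main} must use information about the model. It would be useful to quantify how much strong couplings reduce the variance below $k\pi^2/6$, since this would lower the number of MAP calls in the regime where sampling is hardest.

\end{document}
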